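\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Pro}{Proposition}[section]
\newtheorem{Def}{Definition}[section]
\theoremstyle{remark}
\newtheorem{Rem}{Remark}[section]
\DeclareMathOperator{\dv}{div}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\F}{\mathcal F}
\newcommand{\I}{\mathcal I}
\newcommand{\G}{\mathcal G}
\newcommand{\bm}{\mathbf m}
\newcommand{\Rot}{\mathsf R}
\newcommand{\wk}{\rightharpoonup}
\allowdisplaybreaks

\begin{document}
\title[Relaxed Control Energy of the LLG Equation]{Relaxation of the Control Energy for the Periodic 2D Landau-Lifshitz-Gilbert Equation:\\ Collapsed Bubbles as Moving Charges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
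We consider the Landau-Lifshitz-Gilbert equation on the two-dimensional torus, with initial data of any finite energy and an external field measured in $L^2$ of space-time. We determine all limits of strong solutions with bounded control energy. They are the weak solutions that satisfy two local balance laws once point charges, representing collapsed bubbles, are added. Moving a charge costs a kinetic energy, and creating a pair costs a fixed amount. We prove a lower bound for the control energy and construct a recovery sequence for every limit. The two bounds coincide unless precession is present and opposite charges travel together. We deduce a characterization of the weak solutions that are limits of strong solutions under vanishing perturbations of the field. We also identify the relaxed optimal control problem and prove that it has a minimizer. This last result holds without restriction in the absence of precession, and otherwise under an explicit bound on the control budget and on the energy in excess of the topological minimum.
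\end{abstract}
\maketitle

\section{Introduction}
The Landau-Lifshitz-Gilbert (LLG) equation (\cite{LL},\cite{Gi}) describes how the magnetization of a ferromagnet precesses around an effective field and relaxes towards it. In a thin film, information can be stored in topologically nontrivial magnetic patterns, and an applied field can write, move and erase them. One would like to know how much control energy such operations require. They take place at energies where solutions may become singular, so a small-data theory cannot answer this question.

Let $\Omega=\mathbb R^2/\mathbb Z^2$ and $\Omega_T=\Omega\times(0,T)$. We keep the exchange energy $E(m)=\frac12\int_\Omega|\nabla m|^2dx$ and an external field $u:\Omega_T\to\mathbb R^3$. The magnetization $m:\Omega_T\to\mathbb S^2$ then solves
\begin{equation}\label{LLG}
m_t=\gamma\, m\times(\Delta m+u)-\alpha\, m\times\big(m\times(\Delta m+u)\big),\qquad m(\cdot,0)=m_0 .
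\end{equation}
Here $\alpha>0$ and $\gamma\in\mathbb R$. The case $\gamma=0$ is the controlled harmonic map heat flow. Given $m_d\in L^2(\Omega_T)$ and $m_\Omega\in L^2(\Omega)$, we want to minimize
\begin{equation}\label{CF}
\mathcal J(m,u)=\mathcal T(m)+\tfrac12\|u\|^2_{L^2(\Omega_T)},\qquad
\mathcal T(m)=\tfrac12\|m-m_d\|^2_{L^2(\Omega_T)}+\tfrac12\|m(T)-m_\Omega\|^2_{L^2(\Omega)},
\end{equation}
under a budget $\|u\|^2_{L^2(\Omega_T)}\le E_{mf}$.

Our starting point is the work of Patnaik and Kumarasamy \cite{PK}. On a bounded planar domain with Neumann conditions, and with $\frac12\|\nabla u\|^2_{L^2(\Omega_T)}$ added to \eqref{CF}, they obtain regular states and an optimal control when $\|\nabla m_0\|_{L^2}^2+E_{mf}$ is small. This builds on the regularity theory of \cite{CF} and extends the one-dimensional study \cite{DKPS}. In \cite{PK2} they replace smallness by a penalty on $\|\nabla m-\nabla m_d\|_{L^4(\Omega_T)}$, which rules out singularities. We ask what happens to minimizing sequences when nothing rules them out. We measure the control only in $L^2(\Omega_T)$, the scale-invariant norm in which the budget of \cite{PK} is posed. The resulting infimum is the limit of the penalized infima as the weight of $\|\nabla u\|^2$ tends to zero.

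For $u=0$, global weak solutions were constructed in \cite{AS}, and solutions with finitely many singularities in \cite{St},\cite{GH}. Bubbles can collapse in finite time (\cite{CDY},\cite{WZZ}). For the heat flow they can also reappear, which destroys uniqueness (\cite{To},\cite{BDV}). On the control side, local exact controllability is proved in \cite{JT}, and \cite{Xi} prevents blow-up for a class of corotational heat flows by a boundary control.

Two other theories are close to ours in spirit. The relaxed Dirichlet energy of maps from a three-dimensional domain to $\mathbb S^2$ contains a term carried by lines joining the singularities (\cite{BBC},\cite{GMS}). The sharp-interface limit of the Allen-Cahn action consists of a propagation cost and a nucleation cost (\cite{KORV},\cite{KRT},\cite{MR}). The least control energy of a path is an action of the same kind, see \cite{KRV}. We are not aware of an earlier relaxation theorem for it in the presence of bubbling. Our results fall into two groups.

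{\bf Limits of Solutions of \eqref{LLG} and Their Cost.} Every sequence of strong solutions with bounded control energy has a subsequence converging to a weak solution together with positive and negative point charges (Theorem \ref{LOWER}). Conversely, every such object that obeys the balance laws \eqref{BAL} is a limit (Theorem \ref{UPPER}). It can be reached with the control energy of the weak solution plus
\begin{equation}\label{EXTRA}
\frac{4\pi}{\alpha^2+\gamma^2}\int_0^T\sum_{\text{charges}}|\text{velocity}|^2\,dt
\;+\;\frac{32\pi\alpha}{\alpha^2+\gamma^2}\times(\text{number of pairs created}).
\end{equation}
This amount is optimal if $\gamma=0$, and for every $\gamma$ if opposite charges do not travel together. No assumption is made on the size of the data, on the bubble trees, or on the set of singular times. The main new tool is an extension theorem (Proposition \ref{EXT}): on any compact set of times where a weak solution is continuous in $H^1$, it agrees with a strong solution for another control.

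{\bf Consequences for the Control Problem.} For all $\alpha>0$ and $\gamma$, a weak solution is a limit of strong solutions under vanishing perturbations of the field exactly when it admits charges that rest and no pair is created (Theorem \ref{SEL}). Adding half of \eqref{EXTRA} to \eqref{CF} gives the relaxed control problem. It has a minimizer and reproduces the infimum over regular pairs, for $\gamma=0$ in general and for $\gamma\ne0$ under condition \eqref{ONE}, which allows any degree (Theorem \ref{OCP}).

We do not determine the exact cost of opposite charges that travel together when $\gamma\neq0$. In that case our two bounds for the kinetic term differ by at most the factor $1+\gamma^2/\alpha^2$. We also do not treat a Neumann boundary, through which degree can be lost.

Section 2 fixes the notation and states the theorems. Section 3 studies the structure of weak solutions. The lower bound is proved in Section 4 and the recovery sequences are built in Section 5. Section 6 returns to the control problem.

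\section{Function Spaces and Main Results}
\subsection{Function Spaces and Inequalities}
We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$, $\|\cdot\|=\|\cdot\|_2$, $D_r(x)$ for a disc, and $\Pi Z=Z/|Z|$. We fix a smooth cutoff $0\le\chi\le1$, equal to $1$ on $D_1$ and supported in $D_2$, and put $\chi_r=\chi(\cdot/r)$.

A \emph{state} is a map $v\in H^1(\Omega;\mathbb S^2)$. Its gradient splits as $\nabla v=\nabla^+v+\nabla^-v$, where
\begin{gather*}
\nabla^\pm v=\tfrac12\big(\partial_1v\mp v\times\partial_2v,\ \partial_2v\pm v\times\partial_1v\big),\\
e_\pm(v):=\tfrac12|\nabla^\pm v|^2=\tfrac14|\nabla v|^2\pm\tfrac12\,v\cdot(\partial_1v\times\partial_2v).
\end{gather*}
The integrals $E_\pm=\int_\Omega e_\pm$ satisfy $E_++E_-=E$ and $E_+-E_-=4\pi\deg$. They are weakly lower semicontinuous, since $v_n\wk v$ in $H^1$ implies $\nabla^\pm v_n\wk\nabla^\pm v$. For $\xi\in\mathbb R^2$ and $\xi^\perp=(-\xi_2,\xi_1)$,
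\begin{equation}\label{ROT}
v\times(\xi\cdot\nabla^\pm v)=\pm\,\xi^\perp\cdot\nabla^\pm v .
\end{equation}
For $v\in H^2$, the tension $\tau(v)=\Delta v+|\nabla v|^2v$ and the stress $\mathsf T_{ij}(v)=\partial_iv\cdot\partial_jv-\frac12|\nabla v|^2\delta_{ij}$ are related by $\dv\mathsf T(v)=\tau(v)\cdot\nabla v$.

Let $I$ be a compact interval and $X(I)=L^2(I;H^2)\cap H^1(I;L^2)\subset C(I;H^1)$. A \emph{strong path} is a sphere-valued element of $X(I)$. A \emph{weak path} is a sphere-valued $m\in L^\infty(I;H^1)\cap H^1(I;L^2)$ with $\dv(m\times\nabla m)\in L^2(\Omega\times I)$. Testing with multiples of $m$ shows that this divergence is orthogonal to $m$, and we define the tangent field $\tau(m)$ by $m\times\tau(m)=\dv(m\times\nabla m)$. Set
\[
a=\frac{\alpha}{\alpha^2+\gamma^2},\qquad b=\frac{\gamma}{\alpha^2+\gamma^2},\qquad \F(m)=a\,m_t-b\,m\times m_t-\tau(m).
\]
A strong (weak) path with $m(0)=m_0$ is a \emph{strong (weak) solution} of \eqref{LLG} if $\F(m)=u-(u\cdot m)m$. This is the Gilbert form of the equation. The least control energy that produces $m$ is therefore
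\[
\A(m)=\int_I\|\F(m)\|^2dt\le C\B(m),\qquad\text{where}\quad \B(m)=\int_I\big(\|m_t\|^2+\|\tau(m)\|^2\big)dt .
\]
As in \cite{PK}, a solution pair $(m,u)$ is \emph{regular} if $m\in\mathcal M=L^2(0,T;H^3)\cap H^1(0,T;H^1)$ and $u\in L^2(0,T;H^1)$.

Strong paths satisfy
\begin{equation}\label{LOC}
\partial_te_\pm(m)=\dv(m_t\cdot\nabla^\pm m)-\tfrac12\,m_t\cdot\tau(m).
\end{equation}
This is a direct computation in which $\det(m_t,\partial_1m,\partial_2m)=0$. It is justified by mollification, since $\nabla m\in L^4(\Omega\times I)$. In particular the degree is constant and $\int_\Omega\F(m)\cdot m_t=a\|m_t\|^2+\frac{d}{dt}E(m)$. On $I=[s,t]$ this gives
\begin{equation}\label{EN}
\sup_IE(m)\le E(m(s))+\frac{\A(m)}{4a},\qquad \B(m)\le C\big(E(m(s))+\A(m)\big).
\end{equation}
The reversed path $\check m(\theta)=-m(s+t-\theta)$ has the control $2am_t-\F(m)$. Hence
\begin{equation}\label{REV}
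\A(\check m)=\A(m)+4a\big(E(m(s))-E(m(t))\big).
\end{equation}

We use the inequalities $\|\nabla Z\|_4^2\le C\|\nabla Z\|\|\Delta Z\|$ and $\|\nabla Z\|_4^2\le C\|Z\|_\infty\|\Delta Z\|$. The second one shows that
\begin{equation}\label{PROJ}
\B(\Pi Z)\le C\int_I\big(\|Z_t\|^2+\|\Delta Z\|^2\big)dt\qquad\text{if } Z\in X(I),\ \tfrac12\le|Z|\le2 .
\end{equation}
On this set of maps, $Z\mapsto\Pi Z\in X(I)$ and $Z\mapsto\F(\Pi Z)\in L^2$ are continuous, by dominated convergence. Finally, the heat semigroup $K_s=e^{s\Delta}$ satisfies $\|D^jK_sZ\|_r\le Cs^{-j/2-1/q+1/r}\|Z\|_q$ for $q\le r$ and $0<s\le1$. The next lemma is a quantitative form of the smoothing argument of \cite{SU}.

\begin{Lem}\label{SM}
For a state $v$ and $0<h\le1$, put $\omega=\omega(v,h)=\big(\int_0^h\|\Delta K_sv\|^2ds\big)^{1/2}$. Then, for $0<s\le h$,
\[
\|\nabla(K_sv-v)\|+\sqrt s\,\|\Delta K_sv\|+\sqrt s\,\|\nabla K_sv\|_4^2+\big\|1-|K_sv|^2\big\|_\infty+\big\|\nabla|K_sv|^2\big\|\le C\omega .
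\]
If $\omega$ is below an absolute constant, then $s\mapsto\Pi K_sv$ is a strong path on $[0,h]$ with $\B\le C\omega^2$, and $\|\nabla(\Pi K_hv-v)\|\le C\omega(1+\|\nabla v\|)$. Moreover $\omega(v,h)\to0$ as $h\to0$, uniformly on compact subsets of $H^1$.
\end{Lem}
\begin{proof}
Plancherel's identity bounds the first term. It also shows that $\omega(\cdot,h)$ is a seminorm dominated by $\|\nabla v\|$, which gives the last assertion. The second term is bounded because $\|\Delta K_sv\|$ decreases in $s$, and the third because $|K_sv|\le1$. For the remaining two, use
\[
1-|K_sv|^2=2\int_0^sK_{s-\theta}|\nabla K_\theta v|^2d\theta
\]
and $\int_0^s(s-\theta)^{-1/2}\theta^{-1/2}d\theta=\pi$. The assertions on $\Pi K_sv$ follow from \eqref{PROJ} and the chain rule.
\end{proof}

Identify $\mathbb R^2$ with $\mathbb C$. Let $\Sigma:\mathbb C\cup\{\infty\}\to\mathbb S^2$ be an orientation-preserving inverse stereographic projection, and $p=\Sigma(0)$. A \emph{bubble} is a nonconstant harmonic map $Q:\mathbb R^2\to\mathbb S^2$ of finite energy. It is classical (see \cite{BC85}) that $Q=\Rot\Sigma(f)$, with $\Rot\in O(3)$ and $f$ a rational function of some degree $d\ge1$ vanishing at infinity. We call $\det\Rot$ the \emph{sign} of $Q$. The energy of $Q$ is $4\pi d$, all of it in the density $e_\pm$ of that sign, and $\mathsf T(Q)=0$.

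A sequence of states $v_n$ \emph{decomposes over} $v$ if $v_n\to v$ in $L^2$ and there are finitely many bubbles $Q_j$, points $x_{j,n}\to x_j$ and scales $\lambda_{j,n}\to0$ such that
\begin{gather}
\frac{\lambda_{i,n}}{\lambda_{j,n}}+\frac{\lambda_{j,n}}{\lambda_{i,n}}+\frac{|x_{i,n}-x_{j,n}|}{\lambda_{i,n}+\lambda_{j,n}}\to\infty\qquad(i\ne j),\label{ORT}\\
\Big\|\nabla v_n-\nabla v-\sum_jG_{j,n}\Big\|\to0,\qquad G_{j,n}(x)=\frac{\chi_{1/8}(x-x_{j,n})}{\lambda_{j,n}}\,(\nabla Q_j)\Big(\frac{x-x_{j,n}}{\lambda_{j,n}}\Big).\label{DEC}
\end{gather}
Its \emph{charges} are $\beta^\pm=\sum d_j\delta_{x_j}$, summed over the bubbles of sign $\pm$. We then have $v_n(x_{j,n}+\lambda_{j,n}\cdot)\to Q_j$ in $L^2_{loc}$, because any limit is a sphere-valued map $Q_j+\text{const}$ and $Q_j$ is onto. Products of two different fields among $\nabla v$ and the $G_{j,n}$ tend to zero in $L^1$. Therefore
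\begin{equation}\label{QUANT}
e_\pm(v_n)\wk e_\pm(v)+4\pi\beta^\pm\ \text{ as measures},\qquad \mathsf T(v_n)\to\mathsf T(v)\ \text{ in }L^1 .
\end{equation}

We rely on the following known results.
\begin{Pro}\label{KNOWN}
There is $\epsilon_0>0$ such that the following hold.
\begin{enumerate}[label=(\alph*)]
\item (\cite{DT}) If $w\in H^2(D_2;\mathbb S^2)$ and $\int_{D_2}|\nabla w|^2\le\epsilon_0$, then $\int_{D_1}|D^2w|^2\le C\int_{D_2}(|\tau(w)|^2+|\nabla w|^2)$.
\item (\cite{Qi},\cite{DT},\cite{LW}) Let $w_n$ be sphere-valued $H^2$ maps on a disc, with $w_n\wk w$ in $H^1$ and $\tau(w_n)$ bounded in $L^2$. Along a subsequence there are finitely many bubbles, centers and scales $\lambda_{j,n}\to0$ satisfying \eqref{ORT} such that $\nabla\big(w_n-w-\sum_jQ_j((\cdot-x_{j,n})/\lambda_{j,n})\big)\to0$ in $L^2_{loc}$.
\item (\cite{St},\cite{GH}) For $u=0$ and any state $m_0$, \eqref{LLG} has a solution on a maximal interval $[0,T^*)$ that is strong on compact subintervals. If $T^*<\infty$, its weak limit at $T^*$ satisfies $E(m(T^*))\le\lim_{t\uparrow T^*}E(m(t))-\epsilon_0$.
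\end{enumerate}
\end{Pro}

\subsection{Main Results}
An \emph{extended state} is $S=(v,\nu)$, where $v$ is a state and $\nu=(\nu^+,\nu^-)$ is a pair of finite sums of unit Dirac masses, with repetitions allowed. These masses are the positive and negative \emph{charges}. We put $\mu^\pm=e_\pm(v)\,dx+4\pi\nu^\pm$ and $\mathcal E(S)=(\mu^++\mu^-)(\Omega)$.

\begin{Def}\label{DEF}
A \emph{segment} on a compact interval $I$ is a family of extended states $\bm(t)=(m(t),\nu_t)$ such that $m$ is a weak path, $t\mapsto\mu^\pm_t$ is weakly continuous on $I$, and
\begin{equation}\label{BAL}
\partial_t\mu^\pm+4\pi\dv(V^\pm\nu^\pm)=\dv(m_t\cdot\nabla^\pm m)-\tfrac12\,m_t\cdot\tau(m)
\end{equation}
in distributions, for some $V^\pm\in L^2(\nu_t^\pm dt;\mathbb R^2)$.

A \emph{relaxed trajectory} from $m_0$ consists of a weak path $m$ on $[0,T]$ with $m(0)=m_0$, a partition $0=t_0<\dots<t_L=T$, and charges that make $m$ a segment on each $[t_l,t_{l+1}]$. At each $t_l$ with $l<L$, the jumps of $\nu^+$ and $\nu^-$ must be the same signed measure $\theta_l$. Here $\nu^\pm=0$ before time $0$. The \emph{number of pairs created} is $P(\bm)=\sum_l(\theta_l)_+(\Omega)$.
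\end{Def}

Within a segment, bubbles of $m$ may turn into charges and back infinitely often. Lemma \ref{CURVES} shows that $V^\pm$ are determined by $\bm$ and agree on common atoms, so we write $V$ for both. Let $k^\pm=\nu_t^\pm(\{x\})$ and $\kappa=4\pi(a^2+b^2)$. With sums over the atoms $x$ of $\nu_t^++\nu_t^-$, define
\begin{align*}
\I(\bm)&=\A(m)+\kappa\int_0^T\sum_x(k^++k^-)|V|^2dt+32\pi a\,P(\bm),\\
\G(\bm)&=16\pi b^2\int_0^T\sum_x\frac{k^+k^-}{k^++k^-}|V|^2dt .
\end{align*}
Thus $\G=0$ if $\gamma=0$, or if $V=0$ wherever both signs are present. In every case
\begin{equation}\label{COER}
\I(\bm)-\G(\bm)\ge\A(m)+4\pi a^2\int_0^T\sum_x(k^++k^-)|V|^2dt+32\pi a\,P(\bm).
\end{equation}
We say that strong paths $m_n$ \emph{converge to} $\bm$ if $m_n\to m$ in $C([0,T];L^2)$ and $e_\pm(m_n)\wk\mu_t^\pm dt$ as measures on $\Omega\times[0,T]$.

\begin{Thm}[Compactness and Lower Bound]\label{LOWER}
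Let $m_0$ be any state, and let $m_n$ be strong paths on $[0,T]$ with $m_n(0)=m_0$ and $\sup_n\A(m_n)<\infty$. Then a subsequence converges to a relaxed trajectory $\bm$ from $m_0$. Along any such subsequence,
\[
\liminf_{n\to\infty}\A(m_n)\ge\I(\bm)-\G(\bm).
\]
\end{Thm}

\begin{Thm}[Recovery]\label{UPPER}
Every relaxed trajectory $\bm$ from a state $m_0$ is the limit of strong paths $m_n$ with $m_n(0)=m_0$ and
\[
\limsup_{n\to\infty}\A(m_n)\le\I(\bm).
\]
If $m_0\in H^2$, the pairs $(m_n,\F(m_n))$ can be taken regular.
\end{Thm}

In particular, for $\gamma=0$ the functional $\I$ is the lower semicontinuous envelope of the control energy of strong paths.

\begin{Thm}[Vanishing Perturbations]\label{SEL}
Let $m$ be a weak solution of \eqref{LLG} with $u\in L^2(\Omega_T)$. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item There are controls $u_n\to u$ in $L^2(\Omega_T)$ with strong solutions $m_n$ of \eqref{LLG} such that $m_n\to m$ in $C([0,T];L^2)$.
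\item The path $m$ belongs to a relaxed trajectory with $V=0$ and $P=0$.
\end{enumerate}
\end{Thm}

For $m_0\in H^2(\Omega;\mathbb S^2)$ and $E_{mf}\in[0,\infty]$, let $\mathcal V(E_{mf})$ be the infimum of $\mathcal J$ over regular pairs with $\|u\|^2_{L^2(\Omega_T)}\le E_{mf}$. Put $\mathcal V(E_{mf}+)=\lim_{\epsilon\downarrow0}\mathcal V(E_{mf}+\epsilon)$. The two values agree for $E_{mf}=\infty$ and, by monotonicity, for all but countably many finite budgets. The relaxed problem is
\[
\text{(ROCP)}\quad\begin{cases}\text{minimize }\ \mathcal T(m)+\frac12\I(\bm),\\ \bm\text{ a relaxed trajectory from }m_0\text{ with }\I(\bm)\le E_{mf}.\end{cases}
\]

\begin{Thm}[Relaxed Optimal Control]\label{OCP}
Let $m_0\in H^2(\Omega;\mathbb S^2)$. Suppose that $\gamma=0$, or that
\begin{equation}\label{ONE}
E(m_0)-4\pi|\deg m_0|+\frac{E_{mf}}{4a}<8\pi .
\end{equation}
Then (ROCP) has a minimizer, and its minimum is $\mathcal V(E_{mf}+)$. Every sequence of regular pairs with $\limsup\|u_n\|^2_{L^2(\Omega_T)}\le E_{mf}$ and $\mathcal J(m_n,u_n)\to\mathcal V(E_{mf}+)$ has a subsequence along which $m_n$ converges to a minimizer.
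\end{Thm}

\section{Structure of Weak Solutions}
\subsection{Extension from a Compact Set of Times}
In this subsection $m$ is a weak path on $I$, and $g=1+\|m_t\|^2+\|\tau(m)\|^2\in L^1(I)$. The first lemma bounds the small-scale energy of $m(s)$ linearly in $g$, even if $m$ concentrates at times arbitrarily close to $s$. Its second step uses a commutator of the type introduced in \cite{CET}.

\begin{Lem}\label{KEY}
There is an absolute constant $\omega_0>0$ with the following property. Let $s\in I$, $0<h_0\le1$ and $\omega(m(s),h_0)\le\omega_0$. If $J\subset I$ is an interval of length $h\le h_0$ with endpoint $s$, then
\[
\omega(m(s),h)^2\le C\int_Jg\,dt,
\]
where $C$ depends only on $h_0$ and $\sup_IE(m)$. If $s$ is a Lebesgue point of $g$, then $\|\Delta m(s)\|^2\le Cg(s)$. In particular $m(s)\in H^2$ for almost every $s\in I$.
\end{Lem}
\begin{proof}
Step 1: \textit{The tension of $w=m(s)$ at low frequencies.} Put $\Phi(v)=\dv(v\times\nabla v)$. For any state $v$,
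\[
\Phi(v)-\Phi(w)=\dv\big((v-w)\times\nabla(v+w)\big)+\Delta\big(w\times(v-w)\big).
\]
We estimate the first product in $L^1$ and the second in $L^2$. With $v=m(s\pm\delta)$ this gives
\[
\|K_\delta\Phi(w)\|\le\|\tau(m(s\pm\delta))\|+C\delta^{-1}\|m(s\pm\delta)-m(s)\| .
\]
By Hardy's inequality,
\begin{equation}\label{HARDY}
\int_0^h\delta^{-2}\|m(s\pm\delta)-m(s)\|^2d\delta\le4\int_J\|m_t\|^2dt .
\end{equation}
Hence $\int_0^h\|K_\delta\Phi(w)\|^2d\delta\le C\int_Jg$.

Step 2: \textit{From the tension to the Laplacian.} Write $w_\delta=K_\delta w$ and $y(\delta)=\|\Delta w_\delta\|$, so that $y\in L^2(0,h)$. The bilinear product $A*B=(A\times B,A\cdot B)$ satisfies $|A*B|=|A||B|$. Summing over repeated indices,
\[
(\partial_\delta-\Delta)(w_\delta*\partial_jw_\delta)=-2\,\partial_iw_\delta*\partial_i\partial_jw_\delta,\qquad w*\partial_jw=(w\times\partial_jw,0).
\]
Taking the divergence of Duhamel's formula, we obtain
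\[
w_\delta*\Delta w_\delta=\big(K_\delta\Phi(w),-|\nabla w_\delta|^2\big)-2\int_0^\delta\partial_jK_{\delta-\theta}\big(\partial_iw_\theta*\partial_i\partial_jw_\theta\big)d\theta .
\]
Lemma \ref{SM} gives $|w_\delta|\ge\frac12$ and $\|\nabla w_\theta\|_4\le C\omega_0^{1/2}\theta^{-1/4}$. Splitting $w_\delta=(1-K_{h_0})w_\delta+K_{h_0}w_\delta$, it also gives $\|\nabla w_\delta\|_4^2\le C\omega_0\,y(\delta)+Ch_0^{-1/2}$. We estimate the product under the integral in $L^{4/3}$ and find
\[
\tfrac12y(\delta)\le\|K_\delta\Phi(w)\|+Ch_0^{-1/2}+C\omega_0\,y(\delta)+C\omega_0^{1/2}\int_0^1(1-\theta)^{-3/4}\theta^{-1/4}y(\delta\theta)\,d\theta .
\]
By Minkowski's inequality, the last integral has $L^2(0,h)$ norm at most
\[
\|y\|_{L^2(0,h)}\int_0^1(1-\theta)^{-3/4}\theta^{-3/4}d\theta .
\]
For small $\omega_0$ the last two terms are absorbed, and Step 1 yields the first assertion.

For the second, use $h\,y(h)^2\le\omega(w,h)^2$ and let $h\to0$. The third follows because every $s$ admits some $h_0$.
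\end{proof}

The \emph{gaps} of a nonempty compact set $F\subset I$ are the bounded components of $\mathbb R\setminus F$. Let $F_h$ be the union of $F$ and its gaps of length at most $h$. It is a finite union of compact intervals, possibly degenerate, with endpoints in $F$. It decreases to $F$ as $h\downarrow0$.

\begin{Pro}\label{EXT}
Suppose that $m|_F$ is continuous into $H^1$. For some $h>0$ there is a map $\tilde m$ on $F_h$ that is a strong path on each nondegenerate component and equals $m$ on $F$. Moreover $\tilde m_t=m_t$ and $\tau(\tilde m)=\tau(m)$ for almost every $t\in F$.
\end{Pro}
\begin{proof}
Since $m(F)$ is compact in $H^1$, Lemma \ref{KEY} applies at all $s\in F$ with the same $h_0$. For $h\le h_0$ and $t\in F_h$, set
\[
Z(t)=K_{\delta(t)}m(t),\qquad\delta(t)=\operatorname{dist}(t,F).
\]
Almost everywhere on $F$ we have $\|\Delta Z\|^2\le Cg$. Let $J$ be the half of a gap adjacent to its endpoint $s$. For $t\in J$,
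\[
\|\Delta Z(t)\|\le\|\Delta K_\delta m(s)\|+C\delta^{-1}\|m(t)-m(s)\|,\qquad Z_t=K_\delta m_t\pm\Delta Z .
\]
Lemma \ref{KEY} and \eqref{HARDY} give $\int_J(\|Z_t\|^2+\|\Delta Z\|^2)\le C\int_Jg$.

The difference $Z-m$ vanishes on $F$ and belongs to $H^1_0$, with values in $L^2$, on each gap. Its norms on the gaps are square summable. Thus $Z$ belongs to $X$ on each component of $F_h$. Also
\[
\|Z(t)-K_\delta m(s)\|_\infty\le C\delta^{-1/2}\|m(t)-m(s)\|\le C\Big(\int_Jg\Big)^{1/2}.
\]
With Lemma \ref{SM}, this shows that $\frac12\le|Z|\le1$ for small $h$. Take $\tilde m=\Pi Z$. The last assertion holds because Sobolev functions of $t$ that agree on $F$ have the same derivative almost everywhere on $F$.
\end{proof}

\subsection{Motion of the Charges}
Consider extended states $(m(t),\nu_t)$, $t\in I$, such that $m$ is a weak path and $\mu_t^\pm$ are weakly continuous. The number of charges
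\[
N(t)=\frac{(\mu_t^++\mu_t^-)(\Omega)-E(m(t))}{4\pi}
\]
is bounded and upper semicontinuous. We call a nonempty compact set on which $N$ is constant a \emph{stratum}. Each level set of $N$ is a difference of closed sets, so $I$ is a countable union of strata. On a stratum $E(m(t))$ is continuous. Hence $m$ is continuous there into $H^1$, the measures $\nu_t^\pm$ are weakly continuous, and Proposition \ref{EXT} applies.

\begin{Lem}\label{CURVES}
Let $F$ be a stratum of a segment. For small $h$, on each component of $F_h$ there are $H^1$ curves $x_j^\pm$ in $\Omega$ with $\nu_t^\pm=\sum_j\delta_{x_j^\pm(t)}$ for $t\in F$. They satisfy $\dot x_j^\pm(t)=V^\pm(x_j^\pm(t),t)$ for almost every $t\in F$. Consequently $V^\pm$ are unique, and $V^+=V^-$ on common atoms for almost every $t\in I$.
\end{Lem}
\begin{proof}
Fix a sign and omit it. Let $s<t$ be points of $F$ in one component of $F_h$. Subtracting \eqref{LOC} for $\tilde m$ from \eqref{BAL} gives, for Lipschitz $\phi$,
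\begin{equation}\label{DIFF}
(\nu_t-\nu_s)(\phi)=\int_s^t\Big(\int V\cdot\nabla\phi\,d\nu_\theta+r_\phi(\theta)\Big)d\theta ,
\end{equation}
where $r_\phi=0$ almost everywhere on $F$. More precisely, \eqref{DIFF} holds for smooth $\phi$, and by approximation its consequence
\[
|(\nu_t-\nu_s)(\phi)|\le\|\nabla\phi\|_\infty\int_s^tg_1+\|\phi\|_\infty\int_s^tg_2
\]
holds for Lipschitz $\phi$, with fixed $g_1\in L^2$ and $g_2\in L^1$.

Suppose $t-s$ is so small that $\int_s^tg_2\le\frac12$. The choice $\phi=1$ shows that $\nu_s$ and $\nu_t$ have the same number of charges. Let $W$ be the least total length of a matching between them, and suppose $W>0$. For the truncated distance $\min(|x-y|,W)$, every matching still has length at least $W$. Kantorovich duality gives $\phi$ with $\|\nabla\phi\|_\infty\le1$, $\|\phi\|_\infty\le W$ and $(\nu_t-\nu_s)(\phi)\ge W$. Therefore $W\le2\int_s^tg_1$.

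Decrease $h$ so that this applies whenever $t-s\le2h$. Across each gap, move the charges at constant speed along an optimal matching. The resulting curve of unordered tuples has metric speed at most $2\bar g_1$, where $\bar g_1\in L^2$ is obtained by averaging $g_1$ over each gap. An $H^1$ curve of unordered tuples in Euclidean space is the sum of $H^1$ curves of points \cite[Proposition 1.2]{DS}. We apply this after embedding $\Omega$ in $\mathbb R^4$.

Differentiating \eqref{DIFF} on $F$ gives $\sum_j\dot x_j\cdot\nabla\phi(x_j)=\int V\cdot\nabla\phi\,d\nu_t$ almost everywhere on $F$, simultaneously for a countable $C^1$-dense set of smooth $\phi$. Two $H^1$ curves have the same velocity almost everywhere on the set where they coincide. This identifies $V$ and proves the remaining claims.
\end{proof}

\subsection{Quantization at Every Time}
\begin{Lem}\label{TAME}
Let $v_n\in H^2$ be states of bounded energy, and let $v$ be a state with
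\begin{equation}\label{TM}
\|v_n-v\|\,\big(1+\|\tau(v_n)\|\big)\to0 .
\end{equation}
Then a subsequence decomposes over $v$. In particular, for a weak path $m$ and any $t\in I$, there are times $t_n\to t$, from either available side, such that $m(t_n)$ decomposes over $m(t)$.
\end{Lem}
\begin{proof}
Choose $r_n\to0$ with $\|v_n-v\|=o(r_n)$ and $r_n\|\tau(v_n)\|\to0$. The set of $x$ with $\int_{D_{2r_n}(x)}|\nabla v_n|^2>\epsilon_0$ is covered by boundedly many discs of radius $4r_n$. Along a subsequence it is covered by finitely many discs $D_{Rr_n}(y_{i,n})$, with $R$ fixed and $|y_{i,n}-y_{i',n}|/r_n\to\infty$ for $i\neq i'$.

Put $\zeta_n=1-\sum_i\chi_{Rr_n}(\cdot-y_{i,n})$. Proposition \ref{KNOWN}(a) and a covering give $\|\zeta_n\Delta v_n\|\le C/r_n$. Integration by parts then yields
\[
\Big|\int\zeta_n\nabla v_n\cdot\nabla(v_n-v)\Big|\le Cr_n^{-1}\|v_n-v\|\to0 .
\]
Since $\zeta_n\nabla v\to\nabla v$ strongly and $v_n\wk v$ in $H^1$, we get $\int\zeta_n|\nabla(v_n-v)|^2\to0$.

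On $D_{4R}$, the maps $v_n(y_{i,n}+r_n\cdot)$ have tension tending to zero. They differ by $o(1)$ in $L^2$ from $v(y_{i,n}+r_n\cdot)$, whose energy tends to zero, so their weak limits are constant. Their energy outside $D_{2R}$ tends to zero. Proposition \ref{KNOWN}(b), applied for each $i$, now gives \eqref{ORT} and \eqref{DEC}.

For a weak path, $\|m(t')-m(t)\|\le C|t'-t|^{1/2}$. As $g\in L^1$, we can choose $t_n\to t$ with $m(t_n)\in H^2$ and $|t_n-t|\,g(t_n)\to0$. Then \eqref{TM} holds.
\end{proof}

\section{Compactness and the Lower Bound}
The use of the stress tensor in Step 3 below parallels the Allen-Cahn argument of \cite{MR}. Its combination with the Jacobian is familiar from vortex dynamics for the LLG equation, see \cite{KMMS}.

\begin{proof}[Proof of Theorem \ref{LOWER}]
We pass to subsequences freely, and may assume that $\A(m_n)$ converges.

Step 1: \textit{The limit and its charges.} By \eqref{EN}, the energies and $\B(m_n)$ are bounded. Thus $m_n\to m$ in $C([0,T];L^2)$, and $m$ is a weak path. The fields $(m_n)_t$, $\nabla^\pm m_n$, $\tau(m_n)$ and $u_n:=\F(m_n)$ converge weakly in $L^2(\Omega_T)$ to $m_t$, $\nabla^\pm m$, $\tau(m)$ and $u:=\F(m)$.

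By \eqref{LOC}, the functions $t\mapsto\int\phi\,e_\pm(m_n(t))$ have uniformly bounded variation for each smooth $\phi$. Helly's theorem gives $e_\pm(m_n(t))\wk\mu_t^\pm$ for every $t$, and $\mu_t^\pm$ has one-sided limits everywhere.

Fix $t<T$. By Fatou's lemma, $\liminf_n\|\tau(m_n)\|^2$ is integrable. Hence there are $s_j\downarrow t$ with $(s_j-t)\liminf_n\|\tau(m_n(s_j))\|^2\to0$ and $m_n(s_j)\in H^2$ for all $n$. For suitable $n_j\to\infty$, the states $m_{n_j}(s_j)$ satisfy \eqref{TM} with $v=m(t)$, and their densities $e_\pm$ converge to the right limits $\mu^\pm_{t+0}$. Lemma \ref{TAME} and \eqref{QUANT} give
\[
\mu^\pm_{t+0}=e_\pm(m(t))\,dx+4\pi\nu^\pm_{t+0},
\]
with $\nu^\pm_{t+0}$ finite sums of unit Dirac masses. The same holds for left limits. Changing $\mu_t^\pm$ at countably many times, we make it equal to its one-sided limits wherever these agree.

Since $|\nabla^\pm m_n-\nabla^\pm m|^2\wk8\pi\nu_t^\pm dt$, the Cauchy-Schwarz inequality and the Riesz theorem give $V^\pm\in L^2(\nu^\pm_tdt)$ with
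\begin{equation}\label{FLUX}
(m_n)_t\cdot\nabla^\pm m_n\wk m_t\cdot\nabla^\pm m-4\pi V^\pm\nu_t^\pm dt .
\end{equation}
Define finite measures $\Theta$ and $\Lambda\ge0$ on $\Omega\times[0,T]$ by
\[
-(m_n)_t\cdot\tau(m_n)\wk-m_t\cdot\tau(m)+\Theta,\qquad|u_n-u|^2\wk\Lambda .
\]
The limit of \eqref{LOC} is \eqref{BAL} with $\frac12\Theta$ added on the right, and with initial value $e_\pm(m_0)$. So at each $t\in[0,T)$, both $\nu^+$ and $\nu^-$ jump by the restriction of $\Theta/8\pi$ to $\Omega\times\{t\}$. A nonzero jump has total variation at least one, so there are finitely many. They determine the partition $(t_l)$ and the measures $\theta_l$.

Step 2: \textit{$\Theta$ vanishes between the jumps.} Let $F\subset(t_l,t_{l+1})$ be a stratum, and let $\tilde m$ be given by Proposition \ref{EXT}. For continuous $\phi$, put $\Theta_\phi(A)=\int_{\Omega\times A}\phi\,d\Theta$. This measure has no atoms in $(t_l,t_{l+1})$.

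Fix $t_*\in F$ and a smooth $\phi$ that is constant near each atom of $\nu^+_{t_*}$. There is a neighborhood $J$ of $t_*$ such that, for $t\in F\cap J$, the number $\nu_t^+(\phi)$ is constant and $\nabla\phi=0$ on the atoms of $\nu_t^+$. The function
\[
t\mapsto\mu_t^+(\phi)-\int\phi\,e_+(\tilde m(t))
\]
is continuous, of bounded variation on $F_h$, and constant on $F\cap J$. By the coarea formula, its derivative vanishes as a measure on $F\cap J$. By Step 1, \eqref{LOC} and Proposition \ref{EXT}, that derivative equals $\frac12\Theta_\phi$ there.

Any continuous $\psi$ is uniformly within $\epsilon$ of such a $\phi$. Hence $|\Theta_\psi(A)|\le\epsilon|\Theta|(\Omega\times A)$ for Borel sets $A\subset F\cap J$. By compactness the same holds for all Borel $A\subset F$. Letting $\epsilon\to0$ shows that $\Theta=0$ on $\Omega\times F$. Countably many strata cover $(t_l,t_{l+1})$, so $\bm$ is a relaxed trajectory.

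Step 3: \textit{The lower bound.} We have $\lim\A(m_n)=\A(m)+\Lambda(\Omega\times[0,T])$. Pointwise,
\[
-(m_n)_t\cdot\tau(m_n)=u_n\cdot(m_n)_t-a|(m_n)_t|^2\le\frac{|u_n|^2}{4a}.
\]
So $\Lambda\ge4a\Theta$ on each time slice. The slices $t=t_l$ therefore carry $\Lambda$-mass at least $32\pi aP(\bm)$.

Next, $\mathsf T(m_n)\to\mathsf T(m)$ in $L^1(\Omega_T)$. Indeed, by Lemma \ref{TAME} and \eqref{QUANT}, for each $M$ the bounded functions
\[
\mathbf 1_{\{\|\tau(m_n(t))\|\le M\}}\,\|\mathsf T(m_n(t))-\mathsf T(m(t))\|_1
\]
tend to zero almost everywhere, and the omitted times have measure at most $C/M^2$. Since $m(t)\in H^2$ for almost every $t$, it follows that $\tau(m_n)\cdot\nabla m_n\to\tau(m)\cdot\nabla m$ in distributions.

Let $\xi:\Omega_T\to\mathbb R^2$ be smooth and supported away from the slices $t=t_l$. Write $k=k^++k^-$ and $q=k^+-k^-$. By \eqref{ROT},
\[
u_n\cdot(\xi\cdot\nabla m_n)=\sum_\pm(a\xi\pm b\xi^\perp)\cdot\big((m_n)_t\cdot\nabla^\pm m_n\big)-\tau(m_n)\cdot(\xi\cdot\nabla m_n).
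\]
Also $|\xi\cdot\nabla v|^2=\xi\cdot\mathsf T(v)\xi+\frac12|\nabla v|^2|\xi|^2$. For $Y_n=\xi\cdot\nabla(m_n-m)$, these identities and \eqref{FLUX} give
\begin{align*}
\int_{\Omega_T}(u_n-u)\cdot Y_n&\to-4\pi\int_0^T\sum_x\xi\cdot(akV-bqV^\perp)\,dt,\\
\int_{\Omega_T}|Y_n|^2&\to4\pi\int_0^T\sum_xk|\xi|^2dt .
\end{align*}
From $|u_n-u|^2\ge-2(u_n-u)\cdot Y_n-|Y_n|^2$ we obtain
\[
\Lambda(\operatorname{supp}\xi)\ge4\pi\int_0^T\sum_x\big(2\xi\cdot(akV-bqV^\perp)-k|\xi|^2\big)dt .
\]
Let $\xi\to aV-b(q/k)V^\perp$ in $L^2((\nu_t^++\nu_t^-)dt)$. The $\Lambda$-mass off the slices is then at least $4\pi\int_0^T\sum_x(a^2k+b^2q^2/k)|V|^2dt$. Since $k^2-q^2=4k^+k^-$, adding the two contributions gives $\lim\A(m_n)\ge\I(\bm)-\G(\bm)$.
\end{proof}

\section{Construction of Recovery Sequences}
\subsection{Transport of Charges}
We realize a charge by the truncated bubble
\[
B_\sigma(z)=\Sigma\big(\chi_{\sigma^{1/4}}(z)\,\sigma/z\big),\qquad0<\sigma\ll1 .
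\]
It is harmonic on $D_{\sigma^{1/4}}$ and equals $p$ outside $D_{2\sigma^{1/4}}$. In between, $|D^j(B_\sigma-p)|\le C\sigma|z|^{-1-j}$ for $j\le2$. Also $|\partial_\sigma B_\sigma|\le C/(\sigma+|z|)$. Hence
\begin{equation}\label{BS}
\|\tau(B_\sigma)\|^2\le C\sigma,\qquad\|\partial_\sigma B_\sigma\|^2\le C|\log\sigma|,\qquad\lim_{\sigma\to0}\|\xi\cdot\nabla B_\sigma\|^2=4\pi|\xi|^2 .
\end{equation}

A \emph{prepared state} is an extended state $S$ in which $v$ is smooth, the charges sit at distinct points $x_j$, and $v$ is constant near each $x_j$. It comes with a choice of frames $\Rot_j\in O(3)$ such that $\Rot_jp=v(x_j)$ and $\det\Rot_j$ is the sign of the charge. For small $\sigma$, let $S^\sigma$ be the state equal to $\Rot_jB_\sigma(x-x_j)$ on $D_{2\sigma^{1/4}}(x_j)$ and to $v$ elsewhere. Then $S^\sigma\to v$ in $L^2$ and $e_\pm(S^\sigma)\wk\mu^\pm$.

A \emph{scheme} of duration $h$ between prepared states $S,S'$ is a family of strong paths $m^\sigma$ on $[0,h]$ from $S^\sigma$ to $S'^\sigma$, defined for all small $\sigma$. Its \emph{cost} is $\limsup_{\sigma\to0}\A(m^\sigma)$. Extended states converge \emph{strongly} if the states converge in $H^1$ and the charges converge weakly. For extended states $S,S'$ and $h\ge0$, define
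\[
c(S,S';h)=\inf\ \limsup_{n\to\infty}\ (\text{cost of the $n$-th scheme}).
\]
The infimum is over sequences of schemes whose endpoints converge strongly to $S,S'$ and whose durations tend to $h$.

A \emph{transport} is a strong path $w$ together with $H^1$ curves $x_j$, each carrying a charge of fixed sign. Its cost is $\A(w)+\kappa\sum_j\int|\dot x_j|^2dt$. Finally, put $-S=(-v,\nu^-,\nu^+)$.

\begin{Lem}\label{COST}
\begin{enumerate}[label=(\roman*)]
\item The function $c$ is lower semicontinuous under strong convergence of $S,S'$ and convergence of $h$.
\item If a transport of duration $h$ joins $S$ to $S'$, then $c(S,S';h)$ is at most its cost. If $S,S'$ are prepared, they are joined by schemes of duration $h$ with cost arbitrarily close to it.
\item If $S_n$ and $S_n'$ converge strongly to the same limit, they are joined, for large $n$, by transports whose durations and costs tend to zero.
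\item $c(S,S'';h+h')\le c(S,S';h)+c(S',S'';h')$.
\item $c(-S',-S;h)=c(S,S';h)+4a\big(\mathcal E(S)-\mathcal E(S')\big)$.
\end{enumerate}
\end{Lem}
\begin{proof}
Part (i) is a diagonal argument, and (v) follows from \eqref{REV}. Part (iv) follows by inserting between two schemes the link given by (iii) and (ii).

(ii) We first make the transport smooth. As $\delta\to0$, $K_\delta w\to w$ in $X$, and $|K_\delta w|\to1$ uniformly by Lemma \ref{SM}. Approximate $K_\delta w$ in $H^1(I;H^2)$ by smooth maps and apply $\Pi$. Smooth endpoints can be restored before projecting, by adding a function that is affine in $t$ and small in $H^2$.

Next approximate the curves in $H^1$ by smooth curves that are distinct at each time, keeping the endpoints if these are distinct. This is possible because $x_i-x_j$ is a curve in a surface, and a generic perturbation misses $0$.

We now flatten $w$ near the curves. Let $\zeta_\delta$ be a logarithmic cutoff, equal to $1$ on $D_{\delta^2}$ and to $0$ outside $D_\delta$, with $|D^i\zeta_\delta(x)|\le C|x|^{-i}/|\log\delta|$ for $i=1,2$. Put
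\[
\Psi_t(x)=x-\sum_j\zeta_\delta(x-x_j(t))\,(x-x_j(t)).
\]
This map is the identity outside the discs $D_\delta(x_j(t))$. Its first derivatives in $x$ and $t$ are bounded uniformly in $\delta$, and $\|D^2\Psi_t\|^2\le C/|\log\delta|$. Thus $w(\Psi_t(x),t)\to w$ in $C(I;H^2)\cap H^1(I;L^2)$. Prepared endpoints are unchanged for small $\delta$.

We may therefore assume that $w(\cdot,t)$ is constant on a disc of fixed radius around each $x_j(t)$. Choose smooth frames $\Rot_j(t)$ with $\Rot_j(t)p=w(x_j(t),t)$. Their values at both ends can be prescribed, since the admissible frames at a point form a circle. Let $m^\sigma$ be obtained by inserting $\Rot_j(t)B_\sigma(x-x_j(t))$. Outside the inserted discs, $\F(m^\sigma)=\F(w)$. Inside them, $m_t^\sigma=-\dot x_j\cdot\nabla m^\sigma+O(1)$. By \eqref{BS},
\[
\A(m^\sigma)\to\A(w)+4\pi(a^2+b^2)\sum_j\int|\dot x_j|^2dt .
\]

(iii) Let $v_n,v_n'\to v$ be the underlying states, and fix a small $h$. Follow $\Pi K_sv_n$ for $0\le s\le h$. Then follow the projection of the affine interpolation from $K_hv_n$ to $K_hv_n'$, in time $h$. Finally follow $\Pi K_sv_n'$ backwards. Meanwhile move the charges at constant speed. By Lemma \ref{SM} and \eqref{PROJ}, the cost is at most $C\omega(v,h)^2+o(1)$ as $n\to\infty$. Let $h=h_n\to0$ slowly.
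\end{proof}

\subsection{Conversion of Bubbles into Charges}
Write $S_n\leadsto S_n'$ if $c(S_n,S_n';h_n)\to0$ for some $h_n\to0$. This relation is transitive by Lemma \ref{COST}(iv).

\begin{Pro}\label{CONV}
Let $v_n$ decompose over $v$ with charges $\beta$, and let $\nu_n\wk\nu$ be further charges. Then, along a subsequence,
\[
(v_n,\nu_n)\leadsto(v,\nu+\beta)\qquad\text{and}\qquad(v,\nu+\beta)\leadsto(v_n,\nu_n).
\]
\end{Pro}
\begin{proof}
By \eqref{QUANT}, $\mathcal E(v_n,\nu_n)\to\mathcal E(v,\nu+\beta)$. The second relation therefore follows from the first, applied to $-(v_n,\nu_n)$, and Lemma \ref{COST}(v).

We prove the first by induction on the number of bubbles. If there is none, Lemma \ref{COST}(ii) and (iii) apply. For the inductive step we need the next lemma, whose proof follows this one.

\begin{Lem}\label{COMP}
Let $v_n\in H^2$ be states and $\nu_n$ any charges. Suppose that $\lambda_n\to0$, $\lambda_n\|\tau(v_n)\|\to0$, and that $v_n(x_n+\lambda_n\cdot)$ converges in $H^2_{loc}$ to a bubble $Q$ of degree $d$. Let $G_n$ be the field in \eqref{DEC} for $Q,x_n,\lambda_n$. Then $(v_n,\nu_n)\leadsto(\hat v_n,\hat\nu_n)$, where
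\[
\|\hat v_n-v_n\|+\|\nabla\hat v_n-\nabla v_n+G_n\|\to0,
\]
and $\hat\nu_n$ is $\nu_n$ with $d$ further charges of the sign of $Q$ within distance $O(\lambda_n)$ of $x_n$.
\end{Lem}

Let $\lambda_n=\lambda_{1,n}$ be the smallest scale. After passing to a subsequence and dilating the bubbles, each scale either equals $\lambda_n$ or satisfies $\lambda_{j,n}/\lambda_n\to\infty$. Let $\Gamma_n$ be the sum of the fields $G_{j,n}$ of scale $\lambda_n$. Approximating $\nabla v$ slowly by smooth fields, we can write
\[
\nabla v_n=\Gamma_n+\Gamma_n'+\varepsilon_n,\qquad\|\Gamma'_n\|\le C,\quad\lambda_n\|\nabla\Gamma_n'\|\to0,\quad\|\varepsilon_n\|\to0 .
\]
Choose $\delta_n\to0$ with $\|\varepsilon_n\|^2/\delta_n\to0$, and put $h_n=\delta_n\lambda_n^2$ and $Z_n=K_{h_n}v_n$. Since $\|D^i\Gamma_n\|\le C\lambda_n^{-i}$ for $i\le2$,
\begin{gather*}
\omega(v_n,h_n)\le C\sqrt{\delta_n}+\|\varepsilon_n\|\to0,\\
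\lambda_n\|D^2Z_n-\nabla\Gamma_n\|\le C\sqrt{\delta_n}+\lambda_n\|\nabla\Gamma_n'\|+C\|\varepsilon_n\|/\sqrt{\delta_n}\to0 .
\end{gather*}
By interpolation, also $\lambda_n\|\nabla Z_n-\Gamma_n\|_4^2\to0$.

Lemmas \ref{SM} and \ref{COST}(ii) give $(v_n,\nu_n)\leadsto(\Pi Z_n,\nu_n)$ and $\|\Pi Z_n-v_n\|_{H^1}\to0$. For each bubble of scale $\lambda_n$, we have $Z_n(x_{j,n}+\lambda_n\cdot)\to Q_j$ in $H^2_{loc}$. Outside the discs $D_{R\lambda_n}(x_{j,n})$ around these bubbles, the integral of $\lambda_n^2(|D^2Z_n|^2+|\nabla Z_n|^4)$ tends to zero as $n\to\infty$ and then $R\to\infty$. As the $Q_j$ are harmonic, $\lambda_n\|\tau(\Pi Z_n)\|\to0$.

Lemma \ref{COMP} now applies to $\Pi Z_n$ and $Q_1$. The resulting $\hat v_n$ decomposes over $v$ with one bubble fewer, which completes the induction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{COMP}]
We estimate $\B$, which is invariant under $O(3)$ and under parabolic scaling. So we may take $Q=\Sigma(f)$ and work with $w_n(z)=v_n(x_n+\lambda_nz)$ and the time $s=t/\lambda_n^2$. In these variables $\|\tau(w_n)\|\to0$.

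Fix distinct $z_1,\dots,z_d$ such that none of the points $y_{i,n}=x_n+\lambda_nz_i$ is an atom of $\nu_n^\pm$. This excludes only countably many values. Put $f_*=\sum_i(z-z_i)^{-1}$. For large fixed $R$ and large $n$, set
\[
\hat w_n=\Pi\big(w_n+\chi_{4R}(p-w_n)\big).
\]
This map equals $p$ on $D_{4R}$ and $w_n$ outside $D_{8R}$. Since $|D^j(Q-p)|\le C|z|^{-1-j}$,
\begin{equation}\label{HAT}
\|\tau(\hat w_n)\|\le CR^{-2}+o(1),\qquad\|\nabla\hat w_n\|_{L^2(D_{8R})}\le CR^{-1}+o(1).
\end{equation}
The charges $\nu_n$ rest throughout the following steps.

Step 1: \textit{Truncation.} For $0\le s\le R$, follow
\[
\Pi\big(w_n+\tfrac sR\,\chi_{4R}\,(\Sigma(\chi_Rf)-w_n)\big).
\]
Outside $D_{8R}$ this path is stationary and contributes $o(1)$ to $\B$. On $D_{8R}$ it converges in $C^1([0,R];H^2)$ to the same expression with $Q$ in place of $w_n$. That limit equals $Q$ on $D_R$. Elsewhere its velocity is $O(R^{-2})$ and its tension is $O(R^{-3})$. So $\B\le C/R+o(1)$.

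The final state is $\Sigma(\chi_Rf)$ on $D_{4R}$ and $\hat w_n$ outside. We keep the outer part fixed during Steps 2 and 3, which contributes at most $CR^{-3}+o(1)$ by \eqref{HAT}.

Step 2: \textit{Splitting and shrinking.} The rational functions of degree $d$ that vanish at infinity form the complement of a complex hypersurface in $\mathbb C^{2d}$, which is connected. Join $f$ to $f_*$ by a smooth curve $f_\theta$, $0\le\theta\le1$, in this set. Follow $\Sigma(\chi_Rf_\theta)$ with $\theta$ affine in $s$, for a time $R$. Then follow $\Sigma(\varsigma\chi_Rf_*)$ for a time $R$, with $\varsigma$ decreasing affinely from $1$ to a small $\varsigma_*>0$.

On $D_{4R}$, the tension of these maps is supported in $D_{2R}\setminus D_R$ and is $O(R^{-3})$. Moreover
\[
|\partial_\theta\Sigma(\chi_Rf_\theta)|\le\frac C{1+|z|},\qquad|\partial_\varsigma\Sigma(\varsigma\chi_Rf_*)|\le\min\big(2|f_*|,\varsigma^{-1}\big).
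\]
Their squared $L^2$ norms are at most $C\log R$ and $C\log(R/\varsigma)$. So this step contributes at most $CR^{-1}\log R$, uniformly in $\varsigma_*$.

Step 3: \textit{Separating the cutoffs.} Put $\sigma=\lambda_n\varsigma_*$ and $\varrho=\sigma^{1/4}/\lambda_n$. In unit time, follow
\[
\Sigma\Big(\sum_i\big[(1-\theta)\chi_R(z)+\theta\chi_\varrho(z-z_i)\big]\frac{\varsigma_*}{z-z_i}\Big),\qquad0\le\theta\le1 .
\]
The argument of $\Sigma$ is meromorphic wherever the cutoffs are locally constant. On $D_{4R}$ the velocity is $O(\varsigma_*/\varrho)$ pointwise, and the tension is $O(\varsigma_*/\varrho^2)$ in $L^2$. For fixed $n$ and $R$, both tend to zero with $\varsigma_*$.

Return to the original variables, and let $\hat v_n$ correspond to $\hat w_n$. We have reached $\hat v_n$ with the maps $B_\sigma(x-y_{i,n})$ inserted. By Lemma \ref{COST}(ii), the value of $c$ from $(v_n,\nu_n)$ to this extended state is at most $C$ times the sum of the above contributions.

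Step 4: \textit{Passing to charges.} Let $\hat\nu_n$ be $\nu_n$ with the charges $y_{i,n}$ added. Approximate $(\hat v_n,\hat\nu_n)$ by prepared states that converge in $H^2$ and are unchanged on a fixed neighborhood of the $y_{i,n}$. To do so, mollify, project, separate the charges of $\nu_n$ and flatten as in Lemma \ref{COST}(ii).

For a parameter $\sigma'<\sigma$, realize the charges coming from $\nu_n$ at scale $\sigma'$. Reduce the scale of the $d$ inserted bubbles affinely from $\sigma$ to $\sigma'$ in time $\sigma$, and keep everything else fixed. This is a scheme in the parameter $\sigma'$. By \eqref{BS}, it shows that the value of $c$ for this step is at most $C\sigma(|\log\sigma|+\|\tau(\hat v_n)\|^2)$.

Choose $\varsigma_*$ small, depending on $n$ and $R$. Altogether,
\[
c\big((v_n,\nu_n),(\hat v_n,\hat\nu_n);h_n\big)\le CR^{-1}\log R+o(1),\qquad h_n=(3R+1)\lambda_n^2+\sigma .
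\]
Finally let $R=R_n\to\infty$ slowly. The assertion on $\hat v_n$ follows from \eqref{HAT}.
\end{proof}

\subsection{Annihilation and Creation of Pairs}
The map $U_k$ below is a version of the gluing with a strict energy gain used in \cite{BC83}.

\begin{Lem}\label{PAIR}
Let $S'$ be obtained from $S=(v,\nu)$ by adding one charge of each sign at a point $x_0$. Then $c(S',S;0)=0$ and $c(S,S';0)=32\pi a$.
\end{Lem}
\begin{proof}
The second equality follows from the first, applied to $-S$, and Lemma \ref{COST}(v). By lower semicontinuity and flattening, we may assume that $v=\Rot p$ near $x_0$, with $\Rot\in SO(3)$. Put
\[
U_k(z)=\begin{cases}\Sigma(k^2\bar z),&|z|\le1/k,\\ \Sigma(\chi_{k^2}(z)/z),&|z|\ge1/k.\end{cases}
\]
This map is Lipschitz. Without the cutoff, each piece would cover a spherical cap of area $4\pi k^2/(1+k^2)$ once, with opposite orientations. The cutoff changes the energies by $O(k^{-4})$. For large $k$ there is thus $\eta_k>0$ with $E_\pm(U_k)\le4\pi-\eta_k$.

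For $\lambda\le k^{-3}$, let $v_{k,\lambda}$ be $v$ with $\Rot U_k((x-x_0)/\lambda)$ inserted. Fix $k$, let $\lambda\to0$, and put $\ell=\|v_{k,\lambda}-v\|\to0$. Let $m^\lambda$ be the solution with $u=0$ and initial state $v_{k,\lambda}$. By \eqref{LOC} and \eqref{EN},
\begin{equation}\label{SUB}
E_\pm(m^\lambda(t))\le E_\pm(v)+4\pi-\eta_k,\qquad\|m^\lambda(t)-v\|\le\ell+C\sqrt t .
\end{equation}

We claim that its maximal time exceeds $\ell$ for small $\lambda$. Otherwise, by Proposition \ref{KNOWN}(c) and Lemma \ref{TAME}, a bubble is lost at a time $T^*\le\ell$. Then $E_\pm(m^\lambda(T^*))\le E_\pm(v)-\eta_k$ for one of the signs. Since $m^\lambda(T^*)\wk v$, this contradicts the lower semicontinuity of $E_\pm$.

As $\int\|\tau(m^\lambda)\|^2dt\le C$, there is $t_\lambda\in[\ell^2,\ell]$ with $m^\lambda(t_\lambda)\in H^2$ and $t_\lambda\|\tau(m^\lambda(t_\lambda))\|^2\le C/|\log\ell|$. These states satisfy \eqref{TM}. By \eqref{QUANT} and \eqref{SUB}, their decompositions contain no bubble. Hence $m^\lambda(t_\lambda)\to v$ in $H^1$.

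Now choose $\lambda_k$ so small that $t_{\lambda_k}+\|m^{\lambda_k}(t_{\lambda_k})-v\|_{H^1}\le1/k$. Since $\A(m^{\lambda_k})=0$, Lemma \ref{COST} gives $(v_{k,\lambda_k},\nu)\leadsto S$ as $k\to\infty$. On the other hand, $v_{k,\lambda_k}$ decomposes over $v$, with the bubbles $\Rot\Sigma(1/z)$ and $\Rot\Sigma(\bar z)$ at the scales $\lambda_k$ and $\lambda_k/k^2$. Proposition \ref{CONV} gives $S'\leadsto(v_{k,\lambda_k},\nu)$ along a subsequence. Parts (iv) and (i) of Lemma \ref{COST} finish the proof.
\end{proof}

\subsection{Recovery of a General Trajectory}
\begin{proof}[Proof of Theorem \ref{UPPER}]
Step 1: \textit{A single segment.} For a segment on $[s,t]$, let $\mathcal L=\|\F(m)\|^2+\kappa\sum_x(k^++k^-)|V|^2$. We claim that
\begin{equation}\label{SEG}
c\big(\bm(s),\bm(t);t-s\big)\le\int_s^t\mathcal L .
\end{equation}
We use induction on $N_*=\max_{[s,t]}N$. The set $F=\{N=N_*\}$ is a stratum.

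Proposition \ref{EXT} and Lemma \ref{CURVES} give, for some $h_1>0$, transports on the components of $F_{h_1}$ that agree with $\bm$ on $F$. Their cost density $\tilde{\mathcal L}$ is integrable, and it equals $\mathcal L$ almost everywhere on $F$. For $h\le h_1$, Lemma \ref{COST}(ii) bounds $c$ across each component of $F_h$ by the integral of $\tilde{\mathcal L}$. If $N_*=0$, then $F=[s,t]$ and the claim follows.

Otherwise, $[s,t]\setminus F_h$ consists of finitely many intervals on which $N<N_*$. Let $s'<t'$ be the endpoints of one of them. By Lemma \ref{TAME}, choose $s_n\downarrow s'$ and $t_n\uparrow t'$ such that $m(s_n)$ decomposes over $m(s')$ and $m(t_n)$ decomposes over $m(t')$. We may assume that the charges at these times converge.

By \eqref{QUANT} and the continuity of $\mu^\pm$, the charges $\nu_{t'}$ are the sum of $\lim\nu_{t_n}$ and the charges of the decomposition. The same holds at $s'$. Along a subsequence, Proposition \ref{CONV} therefore gives
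\[
\bm(s')\leadsto\bm(s_n),\qquad\bm(t_n)\leadsto\bm(t').
\]
The induction hypothesis applies on $[s_n,t_n]$. Lemma \ref{COST}(iv) and (i) then give \eqref{SEG} on $[s',t']$.

Adding the finitely many pieces, we find
\[
c\big(\bm(s),\bm(t);t-s\big)\le\int_s^t\mathcal L+\int_{F_h\setminus F}\tilde{\mathcal L}.
\]
The last integral tends to zero as $h\downarrow0$, which proves \eqref{SEG}.

Step 2: \textit{Assembly.} Refine $(t_l)$ to a partition $(s_i)$ of mesh at most $1/n$. Consider the chain
\[
(m_0,0),\ \bm(0+0),\ \bm(s_1-0),\ \bm(s_1+0),\ \dots,\ \bm(T).
\]
Each jump is a finite succession of annihilations and creations of pairs. By \eqref{SEG} and Lemma \ref{PAIR}, the values of $c$ along the chain add up to at most $\I(\bm)$, with total duration $T$.

Choose nearly optimal schemes, link them by Lemma \ref{COST}(iii) and (ii), and fix $\sigma$ small. The first prepared state has no charges and is close to $m_0$ in $H^1$. Join $m_0$ to it by Lemma \ref{COST}(iii). We obtain a strong path from $m_0$ whose duration is as close to $T$ as we wish. Rescale time linearly to $[0,T]$. By \eqref{EN}, this changes the action arbitrarily little.

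The resulting path $m_n$ satisfies $\A(m_n)\le\I(\bm)+1/n$. We can also arrange that, at a time within $1/n$ of each $s_i<T$, it is within $1/n$ of $m(s_i)$ in $L^2$ and its densities $e_\pm$ are within $1/n$ of $\mu^\pm_{s_i+0}$ in the dual of $C^1(\Omega)$.

By \eqref{EN}, the paths $m_n$ are uniformly H\"older continuous into $L^2$. So $m_n\to m$ in $C([0,T];L^2)$. For smooth $\phi$, the functions $\int\phi\,e_\pm(m_n(t))$ and $\mu_t^\pm(\phi)$ have variation bounded independently of $n$, by \eqref{LOC} and \eqref{BAL}. Their difference is therefore $O(1/n)$ in $L^1(0,T)$. Thus $m_n$ converges to $\bm$.

Step 3: \textit{Regular pairs.} Let $m_0\in H^2$. The smoothing in Lemma \ref{COST}(ii) gives smooth paths $w_j\to m_n$ in $X$ with $w_j(0)\to m_0$ in $H^2$. The paths $\Pi\big(w_j+K_t(m_0-w_j(0))\big)$ start at $m_0$, belong to $\mathcal M$, and converge to $m_n$ in $X$. Since $\F$ maps sphere-valued elements of $\mathcal M$ into $L^2(0,T;H^1)$, a diagonal choice completes the proof.
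\end{proof}

\section{Existence of a Relaxed Optimal Control}
\begin{proof}[Proof of Theorem \ref{SEL}]
If (i) holds, then $\F(m_n)=u_n-(u_n\cdot m_n)m_n\to\F(m)$ strongly in $L^2(\Omega_T)$. Theorem \ref{LOWER} gives a relaxed trajectory with path $m$ and $\I-\G\le\A(m)$. By \eqref{COER}, $V=0$ and $P=0$.

If (ii) holds, Theorem \ref{UPPER} gives $m_n\to m$ with $\limsup\A(m_n)\le\A(m)$. Since $\F(m_n)\wk\F(m)$, the convergence of the controls is strong. Take $u_n=\F(m_n)+(u\cdot m_n)m_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{OCP}]
We first show that (ROCP) is feasible. Take $u=0$ and restart the solution of Proposition \ref{KNOWN}(c) at each of its finitely many singular times $t_i$. By \eqref{LOC}, the densities $e_\pm(m(t))$ have weak limits as $t\uparrow t_i$. By Lemma \ref{TAME}, these limits have the form $e_\pm(m(t_i))+4\pi\beta_i^\pm$. With $\nu_t=\sum_{t_i\le t}\beta_i$ we obtain a segment with $\I=0$.

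Let $\mathcal W<\infty$ be the infimum in (ROCP). The functional $\mathcal T$ is continuous on $C([0,T];L^2)$, so Theorem \ref{UPPER} gives $\mathcal V(E_{mf}+)\le\mathcal W$.

By definition of $\mathcal V(E_{mf}+)$, sequences of regular pairs as in the statement exist. For any such sequence, $\A(m_n)\le\|u_n\|^2_{L^2(\Omega_T)}$ is bounded. By Theorem \ref{LOWER}, a subsequence converges to some $\bm$. We claim that $\G(\bm)=0$. This is clear if $\gamma=0$. Under \eqref{ONE}, suppose for instance that $\deg m_0\ge0$. The degree is conserved, so \eqref{EN} gives
\[
\limsup_{n\to\infty}\ \sup_tE_-(m_n(t))\le\frac12\Big(E(m_0)-4\pi\deg m_0+\frac{E_{mf}}{4a}\Big)<4\pi .
\]
Hence $\nu^-=0$, and the claim follows.

The lower bound now gives $\I(\bm)\le E_{mf}$ and $\mathcal T(m)+\frac12\I(\bm)\le\mathcal V(E_{mf}+)\le\mathcal W$. So $\bm$ is a minimizer and equality holds throughout.
\end{proof}

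\begin{Rem}[A Lavrentiev gap]
Both terms in \eqref{EXTRA} are needed, for every $\alpha>0$ and $\gamma$. Let $0<s_1<s_2<T$ and $x_1\ne x_2$. Let $m$ equal $B_{\sigma(t)}(x-x_1)$ before $s_1$, the constant $p$ on $[s_1,s_2]$, and $B_{\sigma(t)}(x-x_2)$ after $s_2$. Here $\sigma(t)$ is a small multiple of the distance from $t$ to $[s_1,s_2]$. By \eqref{BS} this is a weak path. The least limiting control energy of regular solutions that start at $m(0)$ and converge to $m$ is
\begin{equation}\label{GAP}
\A(m)+\min\Big\{\kappa\,\frac{\operatorname{dist}(x_1,x_2)^2}{s_2-s_1},\ 32\pi a\Big\}.
\end{equation}

For the upper bound, either move the charge from $x_1$ to $x_2$, or leave it at $x_1$ and create a pair at $x_2$. For the lower bound, \eqref{COER} settles the case $P\ge1$. If $P=0$, integrating \eqref{BAL} over $\Omega$ shows that $\nu^-=0$ and that there is exactly one charge, present only on $[s_1,s_2]$. By continuity of $\mu^+$ and Lemma \ref{CURVES}, it moves along an $H^1$ curve from $x_1$ to $x_2$, and $\G=0$.

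Now take this $m$ as the target $m_d$, and minimize $M\|m-m_d\|^2_{L^2(\Omega_T)}+\|u\|^2_{L^2(\Omega_T)}$ with $m_0=m_d(0)$. The infimum over weak solutions is at most $\A(m_d)$. By Theorems \ref{LOWER} and \ref{UPPER}, the infimum over regular pairs tends to \eqref{GAP} as $M\to\infty$. So for large $M$, optimizing over weak solutions gives a strictly smaller value than regular controls can approach.
\end{Rem}

\end{document}
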